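\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Inf}{\mathrm{Inf}}
\newcommand{\Id}{\mathrm{Id}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{The sharp exponent in the Junta theorem for uniformly log-concave products, with extensions to other measures on the line}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\textit{Bouyrie proved that, under a product of measures $e^{-v(x)}dx$ with $v''\geq c>0$, a square integrable function of total geometric influence $I$ is $\varepsilon$-close in $L^1$ to a function of a dimension-free number of coordinates. We show that, for this class of measures, the optimal number is $\exp\big((1+o(1))I^2/(2(\log 2)^2c\,\varepsilon^2)\big)$ as $I^2/(c\varepsilon^2)\to\infty$, and that square integrability is not needed. We then consider products of any measure with a continuous positive density on an interval. A Junta theorem holds if and only if the hazard rate tends to infinity at both ends, and we determine the logarithm of the junta size up to universal constants, in its value and in the error. The total influence may be replaced by the mean $\ell_p$ norm of the gradient for $1\leq p<2$, but not for $p=2$. For $p>1$ our bounds are shown to be of the right order when the measure is log-concave.}
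\end{abstract}

\section{Introduction}

The influence of a variable measures how a function reacts when this variable alone is changed. Since the work of Kahn, Kalai and Linial \cite{KKL}, much of the analysis of Boolean functions has been devoted to what influences reveal about a function (see \cite{OD}). Call $g$ a \textit{$k$-junta} if it depends on at most $k$ coordinates. The basic structural result is due to Friedgut \cite{Fri}. Here and below, $C$ denotes a universal constant whose value may change.

\begin{theorem}[Friedgut]
If $f:\{-1,1\}^n\to\{0,1\}$ has total influence $I$ under the uniform measure, then for every $\varepsilon>0$ there is an $e^{CI/\varepsilon}$-junta $g$ with $\|f-g\|_1\leq\varepsilon$.
\end{theorem}

On $(\R^n,\mu^{\otimes n})$ the corresponding notion is the geometric influence of Keller, Mossel and Sen \cite{KMS}. Functions $f$ on this space will always be real-valued, locally Lipschitz and integrable. Their influences and total influence are
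\[
\Inf_i(f)=\|\partial_if\|_{1},\qquad I(f)=\sum_{i=1}^n\Inf_i(f).
\]
A Junta theorem for monotone sets under Boltzmann measures appears in \cite{KMS}. In the Gaussian case it involves $\sum_i\Inf_i\sqrt{\log(1/\Inf_i)}$ rather than the total influence. Austin \cite{Aus} treated real-valued functions on the continuous torus. Bouyrie \cite[Theorems 1.2 and 5.1]{Bou} extended Austin's semigroup argument to hypercontractive log-concave measures, and in particular to $d\mu=e^{-v}dx$ with $v''\geq c>0$. There the logarithm of the junta size is of order $I(f)^2/(c\varepsilon^2)$ times a logarithmic factor involving $\varepsilon$ and $\|f\|_2$.\footnote{The bound is printed in \cite{Bou} with the first power of $I(f)$. Multiplying $f$ and $\varepsilon$ by the same number shows that the square is needed.} The method was later carried over to quantum semigroups \cite{RWZ}. On the discrete side, there are real-valued versions on the cube \cite{FV}, and Benjamini, Ellis, Friedgut, Keller and Sen \cite{BEFKS} proved Junta theorems on the grid that are sharp up to the constant in the exponent.

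Our main result gives the exact exponent in Bouyrie's theorem, including the constant.

\begin{theorem}\label{main}
For every $\delta>0$ there is $C_\delta$ with the following property. Let $d\mu=e^{-v}dx$ be a probability measure on $\R$ with $v''\geq c>0$. For all $n$, all $f:\R^n\to\R$ and all $\varepsilon>0$, there is a function $g$ of at most
\[
C_\delta\exp\bigg(\frac{1+\delta}{2(\log2)^2}\cdot\frac{I(f)^2}{c\,\varepsilon^2}\bigg)
\]
coordinates such that $\|f-g\|_{L^1(\mu^{\otimes n})}\leq\varepsilon$. For the Gaussian measure of variance $1/c$, the factor $1+\delta$ cannot be replaced by any number smaller than $1$.
\end{theorem}

Keller, Mossel and Sen also asked to which measures their results extend. We answer this for the Junta theorem in the class $\mathcal M$ of probability measures carried by an open interval, bounded or not, on which they have a continuous positive density $\varphi$. Functions need only be defined on the powers of this interval. If $F$ is the distribution function of $\mu\in\mathcal M$, define the tail and the hazard rate by
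\[
\tau=\min(F,1-F),\qquad h=\varphi/\tau,\qquad h_0=\inf h.
\]
For $1\leq p\leq2$, put
\[
I_p(f)=\int\Big(\sum_i|\partial_if|^p\Big)^{1/p}d\mu^{\otimes n}\leq I_1(f)=I(f).
\]
Let $k_p(r)\in[1,\infty]$ be the least $k$ such that every $f$, in every dimension, is within $I_p(f)/r$ of a $k$-junta in $L^1$. Define $\bar k_p(r)$ in the same way, but requiring the junta to be $E_Sf$, the average of $f$ over the coordinates outside some set $S$ with $|S|\leq k$. These are the approximants used in \cite{Aus,Bou}. Since $E_S$ is a contraction of $L^1$,
\begin{equation}\label{compare}
k_p(r)\leq\bar k_p(r)\leq k_p(2r).
\end{equation}
Both numbers are governed by the one-dimensional quantity
\[
\Lambda_p(R)=\sup\bigg\{\sum_{j=1}^w\log\frac1{\tau(x_j)}\ :\ w\geq0,\ \sum_{j=1}^wh(x_j)^p\leq R^p\bigg\}.
\]

\begin{theorem}\label{general}
For every $\mu\in\mathcal M$, $r>0$ and $0<\delta\leq1$,
\[
\Lambda_1\big((2-\delta)r\big)-C\log\frac2\delta\ \leq\ \log\bar k_1(r)\ \leq\ \Lambda_1\big((2+\delta)r\big)+C\Big(1+\frac r{h_0}\Big)\log\frac2\delta.
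\]
\end{theorem}

\begin{theorem}\label{lp}
For every $\mu\in\mathcal M$, $1\leq p<2$ and $r>0$,
\[
\log k_p(r)\leq\frac{C}{2-p}\big(1+\Lambda_p(Cr)\big).
\]
If $p=1$, or if $\mu$ is log-concave, then also $\log k_p(r)\geq C^{-1}\Lambda_p(r/C)-C$.
\end{theorem}

\begin{corollary}\label{charac}
Let $\mu\in\mathcal M$ and $1\leq p<2$. Then $k_p(r)$ is finite for all $r$ if and only if $h$ tends to infinity at both ends of the interval carrying $\mu$. For every $\mu\in\mathcal M$, $k_2(r)$ is infinite for large $r$.
\end{corollary}

Thus neither hypercontractivity nor convexity is required. For the Boltzmann measures $Z_\alpha^{-1}e^{-|x|^\alpha}dx$, with $\alpha'=\alpha/(\alpha-1)$, we obtain as $r\to\infty$
\begin{equation}\label{boltz}
\log k_1(r)\sim\Big(\frac r{\alpha\log2}\Big)^{\alpha'}\quad(1<\alpha\leq2),\qquad
\log k_p(r)\asymp r^{\max(p,\alpha')}\quad(\alpha>1,\ 1\leq p<2),
\end{equation}
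where the implied constants depend on $\alpha$ and $p$. For the standard Gaussian measure, $\log\bar k_1(r)\sim2r^2$, whereas $\log k_1(r)\sim(1.04\ldots)\,r^2$. So averaging over the discarded coordinates cannot prove Theorem~\ref{main}. We do not determine the exact constant for $k_1$ when $\alpha>2$, nor for $k_p$ when $p>1$.

The closest predecessor of Theorem~\ref{lp} is the Junta theorem of Eldan, Kindler, Lifshitz and Minzer \cite{EKLM} for Boolean functions on the cube whose sensitivity has a bounded moment of order greater than $1/2$. The KKL theorem was extended to a wide class of measures on the line by Barthe and Huou \cite{BH}.

Several of our tools are borrowed. Lemma~\ref{fried} is Friedgut's hypercontractive argument, applied to martingale differences as in \cite{FS,Aus}. Binary expansions of the coordinates and summation over level sets are used in \cite{BEFKS}. Following a concave function along a martingale is in the spirit of Bobkov \cite{Bob}, and the lower bounds are variants of the tribes of Ben-Or and Linial \cite{BL}. The sharp constant comes from a new step. We expose the rare tail values of the coordinates one at a time, together with the coordinates that they make influential, and we place the boundary between tail and bulk at random.

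Section~\ref{sec:frame} transfers the problem to the unit cube and proves the hypercontractive estimate. Section~\ref{sec:sharp} contains the proof of Theorem~\ref{main} and its consequence for sets. Section~\ref{sec:gen} deals with general measures and with $\ell_p$ gradients.

\section{Framework}\label{sec:frame}

\subsection{Transfer to the unit cube}

For $u\in(0,1)$ write $\bar u=\min(u,1-u)$ and $H(u)=h(F^{-1}(u))$. We replace $f$ by the function $g(u)=f(F^{-1}(u_1),\ldots,F^{-1}(u_n))$ on $(0,1)^n$, with Lebesgue measure. This preserves norms and juntas, and
\begin{equation}\label{chain}
\partial_if=\bar u_iH(u_i)\,\partial_ig.
\end{equation}
We write $I_p(g)$ for $I_p(f)$.

Let $U,U'$ be independent and uniform on $(0,1)^n$, and let $U^{(i)}$ be $U$ with $U_i$ replaced by $U_i'$. To a kernel $K\geq0$ on $(0,1)^2$ we attach
\[
\J_K(g)=\sum_i\E\big[K(U_i,U_i')\,|g(U)-g(U^{(i)})|\big],\qquad
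K^\sharp(u)=\iint_{s<u<t}\big(K(s,t)+K(t,s)\big)\,ds\,dt.
\]
Fubini's theorem gives
\begin{equation}\label{jump}
\J_K(g)=\int_\R\J_K(\one_{\{g>y\}})\,dy,\qquad \J_K(g)\leq\sum_i\E\big[K^\sharp(U_i)\,|\partial_ig(U)|\big].
\end{equation}
The inequality holds term by term, for locally Lipschitz $g$. A function of one variable is viewed as a kernel depending on its first argument only.

For $K=1$ we write $\J_K(g)=b(g)=\sum_ib_i(g)$, and $K^\sharp(u)\leq2\bar u$. For an interval $Q$ and a function $g$ of one variable, let $g_Q$ be the mean of $g$ on $Q$, let $V_Q(g)=\int_Q(g-g_Q)^2$, and let $K_Q=\one_{Q\times Q}/(2|Q|)$. Then
\begin{equation}\label{VQ}
V_Q(g)\leq\J_{K_Q}(g)\quad\text{if }0\leq g\leq1,\qquad K_Q^\sharp(u)\leq\mathrm{dist}(u,\partial Q)\,\one_Q(u).
\end{equation}

\subsection{Dyadic hypercontractivity}

Let $\nu$ be the uniform probability measure on $(0,1)$, or on $[2^{-J},1-2^{-J}]$ for an integer $J\geq2$. Let $M_j$ be the conditional expectation, under $\nu$, with respect to the dyadic intervals of length $2^{-j}$. The atoms of positive mass have mass at least $2^{-j-1}$. Put $\Delta_0=M_0$ and $\Delta_j=M_j-M_{j-1}$. For a multi-index $\mathbf j=(j_1,\ldots,j_n)$, put
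\[
\Delta_{\mathbf j}=\Delta_{j_1}\otimes\cdots\otimes\Delta_{j_n},\qquad \deg\mathbf j=\sum_{i:\,j_i>0}(j_i+5),\qquad \Pi_N=\sum_{\deg\mathbf j\leq N}\Delta_{\mathbf j}.
\]
Finally, let $L_ig=g-\int g\,d\nu(u_i)$.

\begin{lemma}\label{fried}
For $g\in L^2(\nu^{\otimes n})$, $S\subset[n]$, $N\geq0$ and $0<\eta<1$,
\[
(1-\eta)\|g-E_Sg\|_2^2\leq\|g-\Pi_Ng\|_2^2+\frac{2^N}{4\eta}\sum_{i\notin S}\|L_ig\|_1^2.
\]
\end{lemma}

\begin{proof}
Take first $n=1$, $j\geq1$, $a=M_{j-1}g$ and $d=\Delta_jg$. Since $\E a^3d=0$ and $4ad^3\leq2a^2d^2+2d^4$,
\[
\E(a+d)^4\leq\E(a^4+8a^2d^2+3d^4)\leq\big(\|a\|_4^2+4\|d\|_4^2\big)^2.
\]
The bound on the atoms gives $4\|d\|_4^2\leq2^{(j+5)/2}\|d\|_2^2$. Hence, when the sum has finitely many nonzero terms,
\[
\|g\|_4^2\leq\sum_{\mathbf j}2^{\deg\mathbf j/2}\|\Delta_{\mathbf j}g\|_2^2
\]
for $n=1$, and then for all $n$ by Minkowski's inequality and induction. So the norm of $\Pi_N$ from $L^2$ to $L^4$ is at most $2^{N/4}$. By duality and H\"older's inequality, every $d\in L^2$ satisfies
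\begin{equation}\label{hyp}
\|\Pi_Nd\|_2^2\leq2^{N/2}\|d\|_1\|d\|_2\leq\eta\|d\|_2^2+\frac{2^N}{4\eta}\|d\|_1^2.
\end{equation}
Now $g-E_Sg$ is the orthogonal sum of the functions $d_i=E_{S\cup[i]}L_ig$, $i\notin S$, and $\|d_i\|_1\leq\|L_ig\|_1$. Since $\Pi_N$ commutes with all the averaging operators,
\[
\|g-E_Sg\|_2^2\leq\|g-\Pi_Ng\|_2^2+\sum_{i\notin S}\|\Pi_Nd_i\|_2^2.
\]
It remains to apply \eqref{hyp} to each $d_i$.
\end{proof}

\section{The case of uniformly log-concave measures}\label{sec:sharp}

Convexity enters only through a lower bound on the hazard rate, so we prove a more general statement.

\begin{theorem}\label{sharp}
Let $\lambda>0$ and $0<\beta\leq1/2$. Let $H_*$ be a function on $(0,1/2]$ with $\inf H_*>0$ and $H_*(t)\sim\lambda\log^\beta(1/t)$ as $t\to0$. Uniformly over all $\mu\in\mathcal M$ with $h\geq H_*(\tau)$,
\[
\log k_1(r)\leq(1+o(1))\Big(\frac r{\lambda\log2}\Big)^{1/\beta}\qquad(r\to\infty).
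\]
If in addition $h\sim\lambda\log^\beta(1/\tau)$ at one end of the interval, then equality holds for this $\mu$.
\end{theorem}

The proof rests on three lemmas, none of which involves $\mu$. Fix $0<\eta\leq1/4$ and an even integer $N\geq4$. Constants $C_\eta$ depend on $\eta$ only.

\subsection{A concave function}

Define $B$ on $[0,1]$ by $B(a)=B(1-a)$ and
\[
B(a)=\int_a^1\min\Big(1+\log s,\ \frac{s-1/2}{\eta}\Big)\,ds,\qquad a\geq1/2.
\]
The integrand is increasing and vanishes at $1/2$. Thus $B$ is concave and $C^1$, and $B'$ is $\eta^{-1}$-Lipschitz.

\begin{lemma}\label{bell}
For $a\in[0,1]$,
\[
(1-2\eta)\log2\cdot\min(a,1-a)\leq B(a)\leq2\log2\cdot a(1-a).
\]
Moreover, if $a,a'\in[0,1]$ and $a'-a=x+e$, then
\[
B(a)+B'(a)(a'-a)-B(a')\leq(1+\eta)|x|+2\eta^{-3}e^2.
\]
\end{lemma}

\begin{proof}
By symmetry, assume $a\geq1/2$. Then $B(a)\leq-a\log a\leq2\log2\cdot a(1-a)$. The first inequality is an equality for $a\geq1/2+\eta$, and $-a\log a\geq(1-a)\log2$ on $[1/2,1]$. Hence $B(1/2)\geq(1/2-\eta)\log2$, and the lower bound follows by concavity.

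Let $D(a')$ be the left side of the last claim. It is convex in $a'$ and vanishes at $a$. Also
\[
D(0)=B(a)+a|B'(a)|\leq-a\log a+a(1+\log a)=a,\qquad D(1)\leq B(a)\leq1-a.
\]
Therefore $D(a')\leq|x+e|$, which suffices if $|e|\leq\eta|x|$. Otherwise $|x+e|\leq2|e|/\eta$, and we use $D(a')\leq(x+e)^2/(2\eta)$.
\end{proof}

\subsection{A random boundary between tail and bulk}

Call a dyadic interval $Q\subset(0,1)$ \textit{interior} if neither $0$ nor $1$ is an endpoint of $Q$. Write $|Q|=2^{-j(Q)}$, and let $2^{-\ell(Q)}$ be the length of the smallest non-interior dyadic interval containing $Q$. Let $\chi_Q$ be the $L^2$-normalized Haar function of $Q$. The products $\prod_{i\in T}\chi_{Q_i}(u_i)$, $T\subset[n]$, form an orthonormal basis of $L^2((0,1)^n)$. Such a product is called \textit{$J$-low} if
\[
\sum_{i\in T:\ \ell(Q_i)<J}\big(j(Q_i)+6\big)\leq N.
\]
Thus the factors supported in the tail $\{\bar u\leq2^{-J}\}$ are not counted. Let $g^J$ be the orthogonal projection of $g$ on the closed span of the $J$-low products. Put
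\[
s(u)=\min\Big(1,\frac{\log_2(1/\bar u)}N\Big),\qquad \gamma=\min(s,1-s),\qquad K_0=1+\sum_{Q\text{ interior}}K_Q.
\]
An interior interval containing $u$ has length at most $\bar u$. So \eqref{VQ} gives $K_0^\sharp(u)\leq3\bar u$.

\begin{lemma}\label{cut}
Let $J$ be uniform in $\{N/2+1,\ldots,N\}$. For every measurable $g:(0,1)^n\to[0,1]$,
\[
\E_J\|g-g^J\|_2^2\leq\J_\gamma(g)+\frac{12}N\J_{K_0}(g).
\]
\end{lemma}

\begin{proof}
Give $Q$ the weight $w(Q)=\min(\ell,(N-\ell)_+)+(j-\ell)+6$, where $j=j(Q)$ and $\ell=\ell(Q)$. We claim that each product satisfies
\begin{equation}\label{knap}
\P\Big(\prod_{i\in T}\chi_{Q_i}\text{ is not $J$-low}\Big)\leq\frac1N\sum_{i\in T}w(Q_i).
\end{equation}
Write $j_i,\ell_i$ for $j(Q_i),\ell(Q_i)$. Let $\ell^*$ be the least integer with $\sum_{\ell_i\leq\ell^*}(j_i+6)>N$. The event in \eqref{knap} is $\{J>\ell^*\}$, and it is empty if $\ell^*$ does not exist or if $\ell^*\geq N$. In the remaining cases, discard the factors with $\ell_i>\ell^*$.

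If $\ell^*\leq N/2$, then $w(Q_i)=j_i+6$ for all $i$, and these weights add up to more than $N$. If $N/2<\ell^*<N$, the probability is $2(N-\ell^*)/N$. Choose $i^*$ with $\ell_{i^*}=\ell^*$. If another factor has $\ell_i>N/2$, we have two weights which are each at least $N-\ell^*$. If not, then
\[
\sum_iw(Q_i)=N-2\ell^*+\sum_i(j_i+6)>2(N-\ell^*).
\]
This proves \eqref{knap}.

By Parseval's identity, it now suffices to show for $n=1$ that
\begin{equation}\label{onedim}
\sum_Qw(Q)\langle g,\chi_Q\rangle^2\leq N\J_\gamma(g)+12\J_{K_0}(g),
\end{equation}
and to apply this on the fibers in each direction. The term $6$ in $w$ contributes $6\,\mathrm{Var}(g)\leq3b(g)$. Each $Q$ lies in exactly $j-\ell$ interior intervals, so the term $j-\ell$ contributes $\sum_{Q\text{ interior}}V_Q(g)$, which is controlled by \eqref{VQ}.

The first term of $w$ counts the integers $m\in[1,N/2]$ with $m\leq\ell<m'$, where $m'=N-m+1$. For such an $m$, the functions $\chi_Q$ with $Q\subset(0,1/2)$ and $m\leq\ell(Q)<m'$ are supported in $(0,2^{-m})$ and constant on $(0,2^{-m'})$. Fix a point $u'$ and put $\psi=g-g(u')$, so that $|\psi|\leq1$. By Bessel's inequality, the sum of $\langle g,\chi_Q\rangle^2$ over these $Q$ is at most
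\[
\int_{2^{-m'}}^{2^{-m}}|\psi|+2^{m'}\min\big(\|\psi\|_1,2^{-m'}\big)^2.
\]
The last terms add up, over $m$, to at most $4\|\psi\|_1$. A point $u$ lies in at most $N\gamma(u)+1$ of the domains of integration. The right half of $(0,1)$ is treated in the same way. So the first term of $w$ contributes at most $\int(N\gamma+9)|\psi|$, whose average over $u'$ is $N\J_\gamma(g)+9b(g)$. This gives \eqref{onedim}.
\end{proof}

\subsection{Boolean functions}

Put $\omega=2\log2\cdot\gamma+(2s-1)_+$. As a function of $s$, it is affine on $[0,1/2]$ and on $[1/2,1]$, with values $0$, $\log2$, $1$ at $0$, $1/2$, $1$. Since $\log2<1/\sqrt2$,
\begin{equation}\label{omega}
\omega\leq\min(\sqrt s,2s).
\end{equation}

\begin{lemma}\label{sets}
For every measurable $g:(0,1)^n\to\{0,1\}$ there is a Boolean function $g'$ of at most $4\cdot2^{(1+2\eta)N}b(g)$ coordinates such that
\[
(1-2\eta)^2\log2\cdot\|g-g'\|_1\leq\J_\omega(g)+\frac{C_\eta}N\J_{K_0}(g).
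\]
\end{lemma}

\begin{proof}
Let $m=\lceil\eta N\rceil$ and $S=\{i:b_i(g)>2^{-N-2m}\}$. This set has the required size. Take $g'=\one_{\{E_Sg>1/2\}}$. Then $\|g-g'\|_1=\E\min(E_Sg,1-E_Sg)$, so Lemma~\ref{bell} gives
\begin{equation}\label{start}
(1-2\eta)\log2\cdot\|g-g'\|_1\leq\E B(E_Sg).
\end{equation}
We bound the right side for a fixed $J\in\{N/2+1,\ldots,N\}$, and average over $J$ at the end. Put $t=2^{-J}$ and let $\nu$ be uniform on $[t,1-t]$.

\medskip\noindent\textit{Step 1: the martingale.} Take independent variables $z_i,\xi_i$, $1\leq i\leq n$. The variable $z_i$ has law $\nu$. The variable $\xi_i$ equals a symbol $*$ with probability $1-2t$, and is otherwise uniform on $\{\bar u<t\}$. Put $U_i=z_i$ if $\xi_i=*$, and $U_i=\xi_i$ otherwise. Then $U$ is uniform on $(0,1)^n$. For $0\leq v\leq n$, let
\[
G=g(U),\qquad G_v=\E[G\mid z,\xi_1,\ldots,\xi_v],\qquad Y_i(v)=\int(L_iG_v)^2\,d\nu^{\otimes n}(z).
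\]
On functions of $(z,\xi)$, the operators $L_i$ and $E_T$ act on $z$ only.

The process $Y_i(v)^{1/2}$ is the norm of a martingale with values in $L^2(\nu^{\otimes n})$. Moreover $\E Y_i(n)$ is the mean variance of $G$ in $z_i$. This is at most its mean variance in the pair $(z_i,\xi_i)$, which equals $b_i(g)/2$. Hence $Y_i(0)\leq b_i(g)/2$, and by Doob's inequality $Y_i^*=\max_vY_i(v)$ satisfies $\E Y_i^*\leq2b_i(g)$.

The numbers $\theta_l=2^{-N-m-l}$, $1\leq l\leq m$, satisfy $\sum_l\theta_l\one_{\{y>\theta_l\}}\leq2y$ for $y\geq0$. So one of them, which we call $\theta$, satisfies
\begin{equation}\label{theta}
\theta\sum_i\P(Y_i^*>\theta)\leq\frac{4b(g)}m.
\end{equation}
Define
\[
S_v=\Big\{i:\max_{v'\leq v}Y_i(v')>\theta\Big\},\qquad a_v=E_{S_v}G_v.
\]
The set $S_v$ increases with $v$ and is determined by $\xi_1,\ldots,\xi_v$. Thus $a_v$ is the conditional expectation of $G$ given $\xi_1,\ldots,\xi_v$ and $(z_i)_{i\in S_v}$, and $(a_v)$ is a martingale in $[0,1]$. The set $S_0$ is deterministic and contained in $S$, so $a_0$ is a conditional expectation of $(E_Sg)(U)$. By Jensen's inequality,
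\begin{equation}\label{jensen}
\E B(E_Sg)\leq\E B(a_0).
\end{equation}

\noindent\textit{Step 2: the increments.} Let $D_v=G_v-G_v|_{\xi_v=*}$, and let $\widetilde D_v$ be its average over $\xi_v$. Then $G_v-G_{v-1}=D_v-\widetilde D_v$ and $|\widetilde D_v|\leq2t$. Therefore
\[
a_v-a_{v-1}=E_{S_v}D_v+e_v,\qquad e_v=(E_{S_v}-E_{S_{v-1}})G_{v-1}-E_{S_v}\widetilde D_v.
\]
Setting $\xi_v=*$ replaces a tail value of $U_v$ by an independent value of law $\nu$. Hence
\begin{equation}\label{Dv}
\sum_v\E|D_v|\leq\frac1{1-2t}\,\J_{\one_{\{\bar u<t\}}}(g)\leq2b(g).
\end{equation}
For fixed $\xi$, the Efron--Stein inequality gives
\[
\int\big((E_{S_v}-E_{S_{v-1}})G_{v-1}\big)^2d\nu^{\otimes n}\leq\sum_{i\in S_v\setminus S_{v-1}}Y_i(v-1)\leq\theta\,|S_v\setminus S_{v-1}|.
\]
Also, for fixed $\xi$, $E_{S_v}$ is a contraction of $L^1$ and of $L^2$, and $\E\widetilde D_v^2\leq2t\,\E|D_v|$. With \eqref{theta} and \eqref{Dv}, we get $\sum_v\E e_v^2\leq(8/m+8t)\,b(g)$.

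Apply Lemma~\ref{bell} with $a=a_{v-1}$ and $a'=a_v$, take expectations and sum over $v$. The linear terms vanish by the martingale property. Since $t\leq1/N$ and $m\geq\eta N$,
\begin{equation}\label{incr}
\E B(a_0)-\E B(a_n)\leq(1+\eta)\,\J_{\one_{\{\bar u<t\}}}(g)+\frac{C_\eta}Nb(g).
\end{equation}

\noindent\textit{Step 3: the final value.} Fix $\xi$, and regard a $J$-low product evaluated at $U$ as a function of $z$. Its factors with $\xi_i\neq*$ are constant. Its factors with $\xi_i=*$ and $\ell(Q_i)\geq J$ vanish. Every other factor is constant on the dyadic intervals of length $2^{-j(Q_i)-1}$. So the product lies in the range of the projection $\Pi_N$ associated with $\nu$. This range is closed, so it contains $z\mapsto g^J(U)$ for almost every $\xi$.

Since $G$ is Boolean, $\int|L_iG|\,d\nu^{\otimes n}=2Y_i(n)$, and $Y_i(n)\leq\theta$ for $i\notin S_n$. Apply Lemma~\ref{fried} to $z\mapsto G$ and $S_n$, and integrate over $\xi$. This yields
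\[
(1-\eta)\,\E(G-a_n)^2\leq\|g-g^J\|_2^2+\frac{2^N\theta}\eta\sum_i\E Y_i(n).
\]
Here $2^N\theta\leq2^{-m}\leq1/(\eta N)$, and $\E(G-a_n)^2=\E\,a_n(1-a_n)$. By Lemma~\ref{bell},
\begin{equation}\label{final}
\E B(a_n)\leq\frac{2\log2}{1-\eta}\|g-g^J\|_2^2+\frac{C_\eta}Nb(g).
\end{equation}

Combine \eqref{start}, \eqref{jensen}, \eqref{incr} and \eqref{final}, and average over $J$. The result follows from Lemma~\ref{cut} and the bound $\P_J(\bar u<2^{-J})\leq(2s(u)-1)_+$.
\end{proof}

\subsection{Proof of the theorems}

\begin{proof}[Proof of Theorem~\ref{sharp}]
Write the conclusion of Lemma~\ref{sets} as $\|g-g'\|_1\leq\Phi(g)$. Then $\Phi$ is a functional of the form $\J_K$, and $\Phi\geq b/N$ if we take $C_\eta\geq1$.

Let now $g$ be integrable with $0<\Phi(g)<\infty$ (if $\Phi(g)=0$, then $g$ is constant). Put $\sigma=\eta\Phi(g)$. By the identity in \eqref{jump}, there is $y\in[0,\sigma)$ such that the functions $g_l=\one_{\{g>y+l\sigma\}}$ satisfy $\sigma\sum_{l\in\Z}\Phi(g_l)\leq\Phi(g)$. The function
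\[
y+\sigma\sum_{l\geq0}g_l-\sigma\sum_{l<0}(1-g_l)
\]
is uniformly within $\sigma$ of $g$. Replace each $g_l$ by the junta $g_l'$ of Lemma~\ref{sets}. The series still converge in $L^1$, and $\sum_lb(g_l)\leq N/\eta$. We obtain a function of at most $(4N/\eta)2^{(1+2\eta)N}$ coordinates within $(1+\eta)\Phi(g)$ of $g$ in $L^1$.

It remains to compare $\Phi(g)$ with $I(f)$. Since $\omega$ is a nondecreasing $2$-Lipschitz function of $s$, we have $\int_0^u\omega\leq u(\omega(u)+3/N)$ for $u\leq1/2$. In particular $\int_0^1\omega\leq5/N$. Thus $\omega^\sharp(u)\leq\bar u(\omega(u)+8/N)$, and \eqref{jump} gives
\[
(1-2\eta)^2\log2\cdot\Phi(g)\leq\sum_i\E\Big[\bar U_i\Big(\omega(U_i)+\frac{C_\eta}N\Big)|\partial_ig(U)|\Big].
\]
Let $L=N\log2$. Choose $t_0>0$ such that $\lambda\log^\beta(1/t)\leq(1+\eta)H_*(t)$ for $t\leq t_0$. If $\bar u\leq t_0$, then \eqref{omega} gives $\omega\leq s^\beta\leq(1+\eta)H/(\lambda L^\beta)$. If $\bar u>t_0$, it gives $\omega\leq2\log_2(1/t_0)/N$. As $H\geq\inf H_*>0$ and $\beta<1$, we have
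\[
\omega+\frac{C_\eta}N\leq\frac{(1+2\eta)H}{\lambda L^\beta}
\]
everywhere, once $N$ is large in terms of $\eta$ and $H_*$. By \eqref{chain}, for such $N$ every $f$ is within $(1+C\eta)I(f)/(\lambda L^\beta\log2)$ of an $e^{(1+3\eta)L}$-junta. Since $\eta$ is arbitrary, the upper bound follows.

For the lower bound, suppose that the equivalence holds at the right end. For large $n$, let $x$ satisfy $F(x)^n=1/2$ and let $A=(-\infty,x]^n$. Then $\tau(x)\sim(\log2)/n$. Replace the indicator of the half-line, in each coordinate, by a linear ramp of vanishing width. This gives Lipschitz functions that tend to $\one_A$ in $L^1$ and whose total influences tend to
\[
n\varphi(x)F(x)^{n-1}=(1+o(1))\,\frac{\log2}2\,\lambda\log^\beta n.
\]
On the other hand, if $|S|=k$, the $L^1$ distance from $\one_A$ to the functions of the coordinates in $S$ is
\[
\E\min(E_S\one_A,1-E_S\one_A)=2^{-k/n}-1/2.
\]
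For $k=\lceil n/\log n\rceil$ this tends to $1/2$. So, for fixed $\delta>0$ and large $n$, we have $k_1(r)>n/\log n$ whenever $r\geq(1+\delta)\lambda\log2\cdot\log^\beta n$. This is the claimed lower bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
A dilation reduces the statement to $c=1$, and divides $I(f)$ by $\sqrt c$. Let $\mathcal U$ be the Gaussian isoperimetric function, that is, the standard normal density composed with its quantile function. The inequality of Bakry and Ledoux \cite{BaL} states that, when $v''\geq1$, a set of measure $t$ has boundary measure at least $\mathcal U(t)$. For half-lines this reads $h\geq H_*(\tau)$ with $H_*(t)=\mathcal U(t)/t$, and equality holds for the Gaussian measure. We have $H_*\geq\sqrt{2/\pi}$ and $H_*(t)\sim\sqrt{2\log(1/t)}$. Apply Theorem~\ref{sharp} with $\lambda=\sqrt2$, $\beta=1/2$ and $r=I(f)/\varepsilon$. Since $k_1$ is nondecreasing, bounded values of $r$ are absorbed in $C_\delta$.
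\end{proof}

For the Boltzmann measure, $h\sim\alpha|x|^{\alpha-1}$ and $\log(1/\tau)\sim|x|^\alpha$. So the first part of \eqref{boltz} is the case $\lambda=\alpha$, $\beta=1/\alpha'$ of Theorem~\ref{sharp}.

The same bounds apply to sets, which need not be monotone. Let
\[
\mu_\infty^+(A)=\liminf_{t\to0^+}\frac{\mu^{\otimes n}\big((A+[-t,t]^n)\setminus A\big)}t
\]
be the boundary measure for the uniform enlargement.

\begin{corollary}
Let $\mu\in\mathcal M$, $\varepsilon>0$, and let $A\subset\R^n$ be a Borel set with $0<\mu_\infty^+(A)<\infty$. There is a set $A'$, determined by at most $k_1(\mu^+_\infty(A)/\varepsilon)$ coordinates, with $\mu^{\otimes n}(A\triangle A')\leq\varepsilon$.
\end{corollary}

\begin{proof}
The functions $f_t=(1-\mathrm{dist}_\infty(\cdot,A)/t)_+$ tend to $\one_A$ in $L^1$, and $\liminf I(f_t)\leq\mu_\infty^+(A)$. So the distance from $\one_A$ to juntas of the stated size is at most $\varepsilon$. It is attained by the indicator of $\{E_S\one_A>1/2\}$ for some $S$.
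\end{proof}

\section{The case of general measures on the line}\label{sec:gen}

\subsection{Upper bounds}

Fix $\mu\in\mathcal M$, $1\leq p<2$, $R>0$ and $0<\eta\leq1/2$. We may assume that $\Lambda_p(R)<\infty$. Repeating a point at which $h$ is close to $h_0$ shows that $h_0>0$ and
\begin{equation}\label{h0}
(R/h_0)^p\leq1+\Lambda_p(R)/\log2.
\end{equation}
In this section $\nu$ is Lebesgue measure on $(0,1)$, and $N$ is the real number defined by
\[
N\log2=\Lambda_p(R)+2(R/h_0)^p\log(6/\eta).
\]

\begin{lemma}\label{high}
If $g:(0,1)^n\to[0,1]$ is locally Lipschitz, then $\|g-\Pi_Ng\|_2^2\leq\Gamma_pI_p(g)/R$, where $\Gamma_1=1+3\eta$ and $\Gamma_p=576$ for $p>1$.
\end{lemma}

\begin{proof}
\textit{Step 1: an operator adapted to $\mu$.} Put $q_0=0$ and, for $j\geq1$,
\[
q_j=\min\Big\{1,\ \inf_u\,(H(u)/R)^p\big(1+\eta\sqrt{2^j\bar u}\big)\Big\}.
\]
Suppose that $\sum_iq_{j_i}<1$. For the indices with $j_i>0$, we can choose points $u_i$ such that $\sum_iH(u_i)^p(1+y_i)\leq R^p$, where $y_i=\eta\sqrt{2^{j_i}\bar u_i}$. Then
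\[
\deg\mathbf j\cdot\log2=\sum_i\log\frac{32y_i^2}{\eta^2\bar u_i}\leq\sum_i\log\frac1{\bar u_i}+2\log\frac6\eta\,\sum_i(1+y_i)\leq N\log2.
\]
Let $\pi_j=q_{j+1}-q_j\geq0$ and $A=\sum_jq_j\Delta_j=\sum_j\pi_j(\Id-M_j)$. Let $\mathbf A$ be the sum of the $n$ copies of $A$ acting on the different coordinates. We have just shown that
\begin{equation}\label{spec}
\Id-\Pi_N\leq\min(1,\mathbf A).
\end{equation}
In one variable, $\langle g,Ag\rangle=\sum_Q\pi_{j(Q)}V_Q(g)$, the sum being over all dyadic intervals. By telescoping and the definition of $q_j$,
\begin{equation}\label{cost}
\sum_j\pi_j\min(\bar u,2^{-j})=\int_0^{\bar u}\sum_{j:\,2^j<1/t}\pi_j\,dt
\leq\frac{H(u)^p}{R^p}\int_0^{\bar u}\Big(1+\eta\sqrt{2\bar u/t}\Big)dt\leq(1+3\eta)\,\bar u\,\frac{H(u)^p}{R^p}.
\end{equation}
For $u\in Q$ we have $\mathrm{dist}(u,\partial Q)\leq\min(\bar u,|Q|)$. When $p=1$, the inequalities \eqref{jump}, \eqref{VQ} and \eqref{cost} therefore give $\langle g,\mathbf Ag\rangle\leq(1+3\eta)I_1(g)/R$, which proves this case.

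\medskip\noindent\textit{Step 2: shorter intervals.} Let $p>1$. Split $(0,1)$ into the intervals $D_m=(2^{-m-1},2^{-m})$ and $1-D_m$, $m\geq1$. Let $\mathcal W$ be the family of unions of two adjacent ones, and $\mathcal W(Q)$ its affine image in $Q$. Almost every $u\in Q$ lies in exactly two intervals $W\in\mathcal W(Q)$, and these satisfy $|W|\leq3\,\mathrm{dist}(u,\partial Q)$. We need the Hardy-type inequality
\begin{equation}\label{hardy}
V_Q(g)\leq24\sum_{W\in\mathcal W(Q)}V_W(g).
\end{equation}
It is enough to take $Q=(0,1)$. For a piece $D\neq D_1$, let $D^+$ be its neighbor on the side of $D_1$, and put $e_D=|D|^{1/2}|g_D-g_{D^+}|$. Since $|D|\leq|D^+|$, we have $V_{D\cup D^+}\geq V_D+V_{D^+}+e_D^2/2$. Telescoping $g_D-g_{D_1}$ and using Young's convolution inequality on each half of $(0,1)$, we get
\[
\int(g-g_{D_1})^2=\sum_DV_D(g)+\sum_D|D|(g_D-g_{D_1})^2\leq\sum_DV_D(g)+(1-2^{-1/2})^{-2}\sum_De_D^2.
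\]
The last constant is less than $12$, and \eqref{hardy} follows.

Give each pair $(Q,W)$ with $W\in\mathcal W(Q)$ the weight $\pi_{j(Q)}/2$. Define a self-adjoint operator $T$ by
\[
\langle g,Tg\rangle=\tfrac12\sum_{(Q,W)}\pi_{j(Q)}V_W(g).
\]
The weights of the pairs covering a given point add up to $\sum_j\pi_j\leq1$. Hence $0\leq T\leq\Id$, while $A\leq48\,T$ by \eqref{hardy}. Let $\mathbf T$ be the sum of the $n$ copies of $T$, and let $P=(\Id-T)^{\otimes n}$, so that $P\leq(\Id+\mathbf T)^{-1}$. The function $x/(1+x)$ is operator monotone, so
\begin{equation}\label{mono}
\min(1,\mathbf A)\leq2\mathbf A(\Id+\mathbf A)^{-1}\leq96\,\mathbf T(\Id+\mathbf T)^{-1}\leq96\,(\Id-P).
\end{equation}

\noindent\textit{Step 3: a stationary path.} As in the argument of Maurey and Pisier \cite{Pis}, we differentiate along a stationary motion. Choose a pair $(Q,W)$ with probability $\pi_{j(Q)}|W|/2$. Start at a uniform point of $W$ with an independent velocity uniform in $[-|W|,|W|]$, and reflect at the endpoints of $W$. With the remaining probability, stay at a uniform point of $(0,1)$.

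Unfolding $W$ into a circle of length $2|W|$ shows the following. Given $W$, the positions at times $0$ and $1$ are independent and uniform in $W$. At each time the position is uniform in $W$, and the velocity is symmetric given the position.

Let $U(t)$ consist of $n$ independent copies of this motion. Then $U(t)$ is uniform on $(0,1)^n$, and $P$ is the transition operator from $U(0)$ to $U(1)$. Given $U(t)=u$, the velocities $\dot U_i(t)$ are independent and symmetric. By \eqref{cost},
\[
\E\big[|\dot U_i(t)|^p\mid U(t)=u\big]\leq3^p\sum_j\pi_j\min(\bar u_i,2^{-j})^p\leq\big(12\,\bar u_iH(u_i)/R\big)^p.
\]
Independent symmetric variables satisfy $\E|\sum X_i|\leq\E(\sum X_i^2)^{1/2}\leq(\sum\E|X_i|^p)^{1/p}$. Since $0\leq g\leq1$,
\[
\langle g,(\Id-P)g\rangle\leq\frac12\E|g(U(1))-g(U(0))|\leq\frac12\int_0^1\E\Big|\sum_i\partial_ig(U(t))\,\dot U_i(t)\Big|\,dt\leq\frac{6I_p(g)}R.
\]
Together with \eqref{spec} and \eqref{mono}, this finishes the proof.
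\end{proof}

\begin{proof}[Proof of the upper bounds in Theorems~\ref{general} and~\ref{lp}]
Let $g$ correspond to $f$, with $I_p(f)<\infty$. For $\sigma>0$ and $y\in\R$, put $g_y=\min(1,(g-y)_+/\sigma)$. Then
\[
\int I_p(g_y)\,dy=I_p(g),\qquad \int b_i(g_y)\,dy=b_i(g),\qquad \|L_ig_y\|_1\leq b_i(g_y)\leq b_i(g)/\sigma.
\]
Also $|g(u)-g(u')|\leq\sigma+\int(g_y(u)-g_y(u'))^2dy$ for all $u,u'$. Let $u'$ be obtained from a uniform point $u$ by resampling the coordinates outside $S$. Lemmas~\ref{fried} and~\ref{high} give
\[
\|g-E_Sg\|_1\leq\sigma+2\int\|g_y-E_Sg_y\|_2^2\,dy\leq\sigma+\frac{2\Gamma_p}{1-\eta}\frac{I_p(f)}R+\frac{2^N}{\eta\sigma}\sum_{i\notin S}b_i(g)^2.
\]
We optimize $\sigma$ and use $b_i(g)\leq2\,\Inf_i(f)/h_0$, to obtain
\[
\|f-E_Sf\|_1\leq\frac{2\Gamma_p}{1-\eta}\frac{I_p(f)}R+\frac4{h_0}\bigg(\frac{2^N}\eta\sum_{i\notin S}\Inf_i(f)^2\bigg)^{1/2}.
\]
Let $S$ consist of the $k$ most influential coordinates, or of all of them if $n\leq k$. Minkowski's inequality gives $\sum_i\Inf_i(f)^p\leq I_p(f)^p$, and hence $\sum_{i\notin S}\Inf_i(f)^2\leq k^{-(2-p)/p}I_p(f)^2$. The choice
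\[
k=\bigg\lceil\Big(\frac{16\cdot2^NR^2}{h_0^2\,\eta^3}\Big)^{p/(2-p)}\bigg\rceil
\qquad\text{yields}\qquad
\|f-E_Sf\|_1\leq\Big(\frac{2\Gamma_p}{1-\eta}+\eta\Big)\frac{I_p(f)}R.
\]
For $p=1$ the factor in parentheses is at most $2+17\eta$. Taking $\eta=\delta/17$ and $R=(2+\delta)r$ gives the upper bound of Theorem~\ref{general}. For Theorem~\ref{lp}, take $\eta=1/2$ and $R=2305\,r$, and use \eqref{h0}.
\end{proof}

\subsection{Lower bounds}

\begin{lemma}\label{tribes}
Let $\psi$ be a locally Lipschitz function of $w$ variables with values in $[0,1]$. Suppose that, under $\mu^{\otimes w}$, we have $\E\psi>0$, $\P(\psi\neq0)\leq t$ and $I_p(\psi)<2(1-\eta)^2r\,\E\psi$, where $0<\eta<1$. Then $\bar k_p(r)\geq\eta^2/(2t)$.
\end{lemma}

\begin{proof}
Suppose that $k=\bar k_p(r)<\eta^2/(2t)$. Let $m=\lceil k/\eta\rceil$, so that $mt\leq\eta$. Let $f$ be the sum of $m$ copies of $\psi$ on disjoint blocks of variables. Then $I_p(f)\leq mI_p(\psi)$ and $\P(f=0)\geq1-\eta$. If $|S|\leq k$, at least $(1-\eta)m$ blocks avoid $S$, so $E_Sf\geq(1-\eta)m\,\E\psi$ everywhere. Hence
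\[
\|f-E_Sf\|_1=2\,\E(E_Sf-f)_+\geq2(1-\eta)^2m\,\E\psi>I_p(f)/r,
\]
which contradicts the definition of $k$.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorems~\ref{general} and~\ref{lp}]
Let $\sum_jh(x_j)\leq(2-\delta)r$. Let $\psi_j$ be supported in the half-line with endpoint $x_j$ and mass $\tau(x_j)$, and let it rise linearly from $0$ to $1$ over a short interval. Put $\psi=\psi_1\otimes\cdots\otimes\psi_w$. As the intervals shrink, $I_1(\psi)/\E\psi$ tends to $\sum_jh(x_j)$. So Lemma~\ref{tribes} applies with $\eta=\delta/4$ and $t=\prod_j\tau(x_j)$. This proves the lower bound of Theorem~\ref{general}. By \eqref{compare}, it also proves that of Theorem~\ref{lp} for $p=1$.

Now let $\mu$ be log-concave, so that $\varphi\circ F^{-1}$ is concave on $(0,1)$. Let $\sum_jh(x_j)^p\leq(r/13)^p$, and write $\tau_j=\tau(x_j)$. If $F(x_j)\leq1/2$, put
\[
\psi_j=\min\big(1,(3-2F/\tau_j)_+\big)^2,
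\]
and otherwise use $1-F$ in place of $F$. On the interval where $0<\psi_j<1$, concavity gives $\varphi\leq\frac32\varphi(x_j)$, and thus $|\psi_j'|\leq6h(x_j)\psi_j^{1/2}$. This interval has mass $\tau_j/2\leq\E\psi_j$. As $p\leq2$, it follows that
\[
\E\big[\psi_j\,|\psi_j'/\psi_j|^p\big]\leq(6h(x_j))^p\,\E\psi_j.
\]
Let $\psi$ be again the tensor product. Jensen's inequality for the density $\psi/\E\psi$ gives $I_p(\psi)\leq(6r/13)\,\E\psi$. Moreover $\P(\psi\neq0)=\prod_j(3\tau_j/2)\leq\prod_j\tau_j^{2/5}$. Lemma~\ref{tribes} with $\eta=1/2$ gives $\log\bar k_p(r)\geq\frac25\Lambda_p(r/13)-\log8$, and we conclude by \eqref{compare}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{charac}]
If $h$ tends to infinity at both ends, then $h_0>0$ and $\tau$ is bounded below on each set $\{h\leq R\}$. So $\Lambda_p(R)$ is finite for every $R$, and Theorem~\ref{lp} applies. Otherwise $\Lambda_1(R)=\infty$ for some $R$, and $k_p(r)\geq k_1(r)=\infty$ for large $r$.

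For $p=2$, take $f=n^{-1/2}\sum_i\arctan x_i$, so that $I_2(f)\leq1$. Fix $k$ and let $n\to\infty$. By the central limit theorem, the distance from $f$ to the $k$-juntas is eventually at least a positive constant that does not depend on $k$.
\end{proof}

\noindent\textit{Remark.} For the Boltzmann measure with $\alpha>1$, we have $h_0>0$ and $\log(1/\tau)\sim(h/\alpha)^{\alpha'}$ at infinity. A family admissible for $\Lambda_p(R)$ has at most $(R/h_0)^p$ points. It follows that
\[
\Lambda_1(R)\sim(R/\alpha)^{\alpha'},\qquad \Lambda_p(R)\asymp R^{\max(p,\alpha')},
\]
where the lower bounds come from a single distant point or from many copies of the median. Theorem~\ref{lp} then gives the second part of \eqref{boltz}. Theorem~\ref{general} gives $\log\bar k_1(r)\sim(2r/\alpha)^{\alpha'}$ for every $\alpha>1$. After a dilation, the case $\alpha=2$ is the Gaussian estimate $\log\bar k_1(r)\sim2r^2$ quoted in the introduction.

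\begin{thebibliography}{99}

\bibitem{Aus} T. Austin, On the failure of concentration for the $\ell_\infty$-ball, \textit{Israel J. Math.} 211 (2016); arXiv:1309.3315.

\bibitem{BaL} D. Bakry and M. Ledoux, L\'evy--Gromov's isoperimetric inequality for an infinite dimensional diffusion generator, \textit{Invent. Math.} 123 (1996).

\bibitem{BH} F. Barthe and B. Huou, Perimeters, uniform enlargement and high dimensions, arXiv:1411.3564.

\bibitem{BEFKS} I. Benjamini, D. Ellis, E. Friedgut, N. Keller and A. Sen, Juntas in the $\ell^1$-grid and Lipschitz maps between discrete tori, \textit{Random Structures Algorithms} 49 (2016); arXiv:1311.6958.

\bibitem{BL} M. Ben-Or and N. Linial, Collective coin flipping, in \textit{Randomness and Computation} (S. Micali, ed.), 1989.

\bibitem{Bob} S. G. Bobkov, An isoperimetric inequality on the discrete cube, and an elementary proof of the isoperimetric inequality in Gauss space, \textit{Ann. Probab.} 25 (1997), 206--214.

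\bibitem{Bou} R. Bouyrie, An unified approach to the Junta theorem for discrete and continuous models, arXiv:1702.00753.

\bibitem{EKLM} R. Eldan, G. Kindler, N. Lifshitz and D. Minzer, Isoperimetric inequalities made simpler, arXiv:2204.06686.

\bibitem{FS} D. Falik and A. Samorodnitsky, Edge-isoperimetric inequalities and influences, \textit{Combin. Probab. Comput.} 16 (2007).

\bibitem{FV} V. Feldman and J. Vondr\'ak, Optimal bounds on approximation of submodular and XOS functions by juntas, \textit{SIAM J. Comput.} 45 (2016); arXiv:1307.3301.

\bibitem{Fri} E. Friedgut, Boolean functions with low average sensitivity depend on few coordinates, \textit{Combinatorica} 18 (1998), 27--35.

\bibitem{KKL} J. Kahn, G. Kalai and N. Linial, The influence of variables on Boolean functions, \textit{Proc. 29th FOCS} (1988), 68--80.

\bibitem{KMS} N. Keller, E. Mossel and A. Sen, Geometric influences, \textit{Ann. Probab.} 40 (2012), 1135--1166.

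\bibitem{OD} R. O'Donnell, \textit{Analysis of Boolean Functions}, Cambridge University Press, 2014.

\bibitem{Pis} G. Pisier, Probabilistic methods in the geometry of Banach spaces, in \textit{Probability and Analysis}, Lecture Notes in Math. 1206, Springer, 1986.

\bibitem{RWZ} C. Rouz\'e, M. Wirth and H. Zhang, Quantum Talagrand, KKL and Friedgut's theorems and the learnability of quantum Boolean functions, \textit{Comm. Math. Phys.} 405 (2024).

\end{thebibliography}

\end{document}
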